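\documentclass[11pt]{article}
\usepackage[scale=0.8]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\avect}{\bm{a}}
\newcommand{\bvect}{\bm{b}}
\newcommand{\gvect}{\bm{g}}
\newcommand{\pvect}{\bm{p}}
\newcommand{\rvect}{\bm{r}}
\newcommand{\vvect}{\bm{v}}
\newcommand{\wvect}{\bm{w}}
\newcommand{\xvect}{\bm{x}}
\newcommand{\yvect}{\bm{y}}
\newcommand{\zvect}{\bm{z}}
\newcommand{\mic}{\rvect^{\mathrm{mic}}}
\newcommand{\dint}[2]{[\![#1,#2]\!]}
\newcommand{\Ltn}[1]{\lVert #1\rVert_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\sf Hearing the Shape of a Cuboid Room:\\
A Short Existence Proof Using Lower Semicontinuity}
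\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns a least squares problem that arises when the shape of a cuboid room is inferred from microphone recordings. The unknowns are the amplitudes and positions of finitely many point sources. Because the Green kernel is singular at the microphones, the infimum need not be attained. The main theorem of Deleforge, Foy, Privat and Sprunck gives a condition on the data under which it is. We give a short proof of this theorem: once the kernel is set to zero at the microphones, their condition makes the cost a supremum of lower semicontinuous functions on a compact set. The proof also removes a factor $2$ from the condition, and an example shows that the resulting constant is optimal.
\end{abstract}

\section{Introduction}

\subsection{From acoustic measurements to an existence question}

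Kac asked whether a drum is determined by its frequencies \cite{kac}. A related question in room acoustics is whether a room is determined by the echoes of an impulse. For a cuboid room, the image source method \cite{allen} represents these echoes as waves emitted in free space by mirror images of the source. Finding the walls then becomes a matter of locating point sources, or \emph{spikes}, from filtered and sampled recordings.

Deleforge, Foy, Privat and Sprunck \cite{dfps} formulate this task as a least squares problem over $K$ spikes with nonnegative amplitudes. A spike that approaches a microphone can leave a nonzero signal even though its amplitude tends to zero. The cost therefore has no continuous extension to the microphone positions, and the existence of a best fit is a real question.

\subsection{State of the art}

The gridless recovery of image sources was introduced in \cite{gridless}, where the singularity is noted and set aside by assuming that the sources stay away from the microphones; see also the thesis \cite{thesis}. Earlier, Pieper, Tang, Trautmann and Walter \cite{pieper} met the same obstruction for the Helmholtz equation with complex amplitudes. They showed that minimizers can fail to exist, and restored existence through a weighted penalty.

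For the problem considered here, \cite{dfps} gives examples without a solution and proves a sufficient condition for existence \cite[Theorem~5]{dfps}. We know of no other proof of that theorem. The argument of \cite[Section~3.2]{dfps} rests on three lemmas. The first classifies the spikes of a minimizing sequence and bounds the ratio of amplitude to distance for those that reach a microphone. The second expresses the optimal value through a limit functional with one additional variable per microphone. The third uses the optimality conditions of an auxiliary quadratic program to obtain a criterion for these variables to vanish.

\subsection{Main contributions and organization of the article}

We show that the theorem follows directly from the fact that a lower semicontinuous function on a nonempty compact set attains its minimum. The rate at which a spike approaches a microphone plays no role, and no limit functional or auxiliary program is needed. The idea is to test the residual against vectors for which every singularity of the kernel has a positive sign. The hypothesis of the theorem ensures that these vectors suffice to compute the cost.

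Proving lower semicontinuity by writing a convex cost as a supremum of affine functions is a classical device; see \cite[Chapter~I]{ekeland}. The model, the quantities $\phi$ and $\mu_m$, and the estimate \eqref{eq:residual} in which they are used come from \cite{dfps}. What is new is the use of the cone of test vectors \eqref{eq:cone}, together with the optimal constant.

Section~\ref{sec:model} recalls the problem. Section~\ref{sec:analysis} states and proves the theorem; the whole proof is in Section~\ref{sec:proof} and uses no result of \cite{dfps}. The remainder consists of complements: the constant is shown to be optimal in Section~\ref{sec:sharp}, and the $\ell_1$-regularized problem is treated in Section~\ref{sec:reg}.

\section{Modeling of the inverse problem}\label{sec:model}

We keep the setting and notation of \cite[Section~2.2]{dfps}.

\paragraph{The observations}
Let $E_M=\{\mic_1,\dots,\mic_M\}\subset\R^3$ be the microphone positions, $c>0$ the speed of sound and $\kappa:\R\to\R$ the response of the microphones. Each microphone records $N$ samples at frequency $f_s>0$, up to time $T_{\max}=(N-1)/f_s$. A unit spike at $\pvect\in\R^3\setminus E_M$ produces the vector $\gamma(\pvect)\in\R^{MN}$ with entries
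\begin{equation}\label{eq:gamma}
\gamma_{m,n}(\pvect)=\frac{\kappa\big(n/f_s-\Ltn{\pvect-\mic_m}/c\big)}{4\pi\Ltn{\pvect-\mic_m}},
\qquad (m,n)\in\dint{1}{M}\times\dint{0}{N-1}.
\end{equation}
Spikes with amplitudes $\avect=(a_1,\dots,a_K)$ and positions $\rvect=(\rvect_1,\dots,\rvect_K)$ produce $\Gamma^K(\avect,\rvect)=\sum_{k=1}^K a_k\gamma(\rvect_k)$.

\paragraph{The optimization problem}
The admissible positions form the set
\[
\mathscr{C}=\bigcap_{m=1}^M\overline{B(\mic_m,cT_{\max})}\setminus E_M,
\]
which is understood to be nonempty. Given data $\xvect\in\R^{MN}$, the problem is
\begin{equation}\label{pb:main}\tag{\mbox{$\mathscr{P}^K$}}
\boxed{\inf_{(\avect,\rvect)\in\mathcal{O}^K}T(\avect,\rvect)
\quad\text{with}\quad T(\avect,\rvect)=\frac12\Ltn{\Gamma^K(\avect,\rvect)-\xvect}^2
\quad\text{and}\quad \mathcal{O}^K=\R_+^K\times\mathscr{C}^K,}
\end{equation}
where $\R_+=[0,+\infty)$.

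\section{\texorpdfstring{Analysis of Problem \eqref{pb:main}}{Analysis of the problem}}\label{sec:analysis}

\subsection{Well-posedness issues}

\paragraph{Assumptions}
Throughout, the filter satisfies
\begin{equation}\label{hyp}\tag{\mbox{$H$}}
\kappa\text{ is continuous and bounded on }\R,\qquad \kappa(0)>0.
\end{equation}

\begin{definition}[{\cite[Definition~1]{dfps}}]
The map $\Gamma^K$ is \textbf{amplitude lower-bounded} with constant $C>0$ if $\Ltn{\Gamma^K(\avect,\rvect)}\geq C\sum_{k=1}^K a_k$ for all $(\avect,\rvect)\in\mathcal{O}^K$.
\end{definition}

The existence criterion involves the numbers
\begin{equation}\label{eq:phimu}
\phi=\inf_{t>0}\sum_{n=0}^{N-1}\frac{\kappa(n/f_s)\,\kappa(n/f_s-t)}{4\pi ct},
\qquad
\mu_m=\sum_{n=0}^{N-1}x_{m,n}\,\kappa(n/f_s),\quad m\in\dint{1}{M}.
\end{equation}
By \eqref{hyp}, the function of $t$ under the infimum is continuous, tends to $+\infty$ as $t\to0$, and tends to $0$ as $t\to+\infty$. Hence $-\infty<\phi\leq0$.

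\paragraph{The existence result}

\begin{theorem}\label{th:main}
Assume that $\kappa$ satisfies \eqref{hyp} and that $\Gamma^K$ is amplitude lower-bounded with constant $C>0$. If
\begin{equation}\label{eq:cond}
\mu_m\leq\frac{\phi}{C}\Ltn{\xvect}\qquad\text{for all }m\in\dint{1}{M},
\end{equation}
then Problem~\eqref{pb:main} has a solution.
\end{theorem}

\begin{remark}
Theorem~\ref{th:main} contains \cite[Theorem~5]{dfps}. There, $\kappa$ is continuous with $\kappa(0)>0$ and tends to $0$ at infinity, which implies \eqref{hyp}. The same amplitude lower bound is assumed, along with one of two conditions:
\begin{enumerate}
\item[(i)] $\phi<0$ and $\mu_m\leq\frac{2}{C}\phi\Ltn{\xvect}$ for all $m$;
\item[(ii)] $\phi\geq0$ and $\mu_m\leq0$ for all $m$.
\end{enumerate}
Condition (i) implies \eqref{eq:cond} because $2\phi<\phi$. Under (ii) we have $\phi=0$, so \eqref{eq:cond} holds as well.
\end{remark}

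\paragraph{On the constant}
Having lowered the factor in (i) from $2$ to $1$, one cannot lower it further.

\begin{proposition}\label{prop:sharp}
Let $\theta\in(0,1)$ and $K\geq2$. There is an instance of Problem~\eqref{pb:main} without a solution in which $\kappa$ satisfies \eqref{hyp} and has compact support, $\Gamma^K$ is amplitude lower-bounded with some constant $C>0$, and $\mu_m\leq\theta\frac{\phi}{C}\Ltn{\xvect}$ for all $m$.
\end{proposition}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}

Put $R=\Ltn{\xvect}/C$, so that \eqref{eq:cond} reads $\mu_m\leq\phi R$. Extend $\gamma$, and with it $\Gamma^K$ and $T$, by setting $\gamma=0$ on $E_M$. We abbreviate ``lower semicontinuous'' to l.s.c.

\medskip
\noindent\emph{Step 1: reduction to a compact set.}
Consider the nonempty compact set
\[
X=\Big\{\avect\in\R_+^K:\ \sum_{k=1}^K a_k\leq R\Big\}\times(\mathscr{C}\cup E_M)^K .
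\]
Given $(\avect,\rvect)\in\mathcal{O}^K$, choose $s\geq0$ so that $s\Gamma^K(\avect,\rvect)$ is closest to $\xvect$. This vector is either zero or the orthogonal projection of $\xvect$ onto a line through the origin, so its norm is at most $\Ltn{\xvect}$. The amplitude lower bound then gives $(s\avect,\rvect)\in X$, and $T(s\avect,\rvect)\leq T(\avect,\rvect)$. Conversely, every value of $T$ on $X$ is taken on $\mathcal{O}^K$, since a spike in $E_M$ can be replaced by a spike of amplitude zero in $\mathscr{C}$. A minimizer of $T$ on $X$ thus yields a solution of \eqref{pb:main}, and it suffices to prove that $T$ is l.s.c.\ on $X$.

\medskip
\noindent\emph{Step 2: test vectors.}
Let $\vvect_m\in\R^{MN}$ be the vector whose $m$-th block is $(\kappa(n/f_s))_{0\leq n\leq N-1}$ and whose other blocks are zero. These vectors are nonzero and mutually orthogonal. Let
\begin{equation}\label{eq:cone}
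W=\{\wvect\in\R^{MN}:\ \ip{\wvect}{\vvect_m}>0\ \text{ for all }m\in\dint{1}{M}\},
\end{equation}
and fix $\wvect\in W$. For $\pvect\notin E_M$,
\[
\ip{\gamma(\pvect)}{\wvect}=\sum_{m=1}^M\frac{\sum_{n}w_{m,n}\,\kappa\big(n/f_s-\Ltn{\pvect-\mic_m}/c\big)}{4\pi\Ltn{\pvect-\mic_m}} .
\]
The $m$-th numerator is continuous and equals $\ip{\wvect}{\vvect_m}>0$ at $\mic_m$. Hence $\ip{\gamma(\pvect)}{\wvect}\to+\infty$ as $\pvect$ approaches any microphone. It follows that $(a,\pvect)\mapsto a\ip{\gamma(\pvect)}{\wvect}$ is l.s.c.\ on $\R_+\times\R^3$: it is continuous where $\pvect\notin E_M$, and where $\pvect\in E_M$ it vanishes and is nonnegative nearby. Summing over the spikes, $(\avect,\rvect)\mapsto\ip{\Gamma^K(\avect,\rvect)}{\wvect}$ is l.s.c.\ on $X$.

\medskip
\noindent\emph{Step 3: the cost as a supremum.}
We have $\ip{\gamma(\pvect)}{\vvect_m}\geq\phi$ for all $\pvect$ and $m$. For $\pvect\notin E_M$ this is \eqref{eq:phimu} with $t=\Ltn{\pvect-\mic_m}/c$, and for $\pvect\in E_M$ it says $0\geq\phi$. So for $(\avect,\rvect)\in X$, the residual $\zvect=\Gamma^K(\avect,\rvect)-\xvect$ satisfies
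\begin{equation}\label{eq:residual}
\ip{\zvect}{\vvect_m}\geq\phi\sum_{k=1}^K a_k-\mu_m\geq\phi R-\mu_m\geq0
\qquad\text{for all }m\in\dint{1}{M}.
\end{equation}
Thus $\zvect+\varepsilon\sum_m\vvect_m\in W$ for every $\varepsilon>0$, and $\zvect$ lies in the closure of $W$. Since $\ip{\zvect}{\wvect}-\frac12\Ltn{\wvect}^2=\frac12\Ltn{\zvect}^2-\frac12\Ltn{\zvect-\wvect}^2$, we obtain
\[
T(\avect,\rvect)=\sup_{\wvect\in W}\Big(\ip{\Gamma^K(\avect,\rvect)-\xvect}{\wvect}-\frac12\Ltn{\wvect}^2\Big)
\qquad\text{for all }(\avect,\rvect)\in X.
\]
By Step 2, this is a supremum of l.s.c.\ functions. Hence $T$ is l.s.c.\ on $X$, which proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{sec:sharp}

As in the non-existence example of \cite[Section~3.1]{dfps}, part of the data will be fitted by a spike that collapses onto a microphone.

Take $M=1$, $N=3$, $f_s=1$, $c=1/(4\pi)$ and $\delta\in(0,1)$. Let $\kappa$ be continuous and affine between consecutive integers, with $\kappa(-2)=-\delta$, $\kappa(0)=1$, $\kappa(1)=1/2$, and $\kappa=0$ at all other integers. With $t=\Ltn{\pvect-\mic_1}/c$, the set $\mathscr{C}$ corresponds to $t\in(0,2]$, and
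\[
\gamma(\pvect)=\gvect(t)/t,\qquad\text{where }\gvect(t)=\big(\kappa(-t),\kappa(1-t),\kappa(2-t)\big).
\]
The curve $\gvect$ is affine between consecutive integers, with
\[
\gvect(0)=\vvect_1=(1,\tfrac12,0),\qquad \gvect(1)=(0,1,\tfrac12),\qquad \gvect(2)=(-\delta,0,1).
\]
The last coordinate of $\gamma$ equals $1/2$ on $\mathscr{C}$, so $\Gamma^K$ is amplitude lower-bounded with $C=1/2$. At $t=0,1,2,3$, the product $\ip{\gvect(t)}{\vvect_1}$ equals $5/4$, $1/2$, $-\delta$, $-\delta/2$, and it vanishes for $t\geq4$. It is therefore at least $-\delta t/2$ for all $t\geq0$, with equality at $t=2$. Hence $\phi=-\delta/2$.

Choose $\xvect=\gvect(2)+\delta^2\gvect(0)$. Then
\[
\mu_1=-\delta+\tfrac54\delta^2=\theta_\delta\,\frac{\phi}{C}\Ltn{\xvect},
\qquad\text{where }\theta_\delta=\frac{1-5\delta/4}{\Ltn{\xvect}}\xrightarrow[\delta\to0]{}1 .
\]
Since $\phi<0$, the required inequality holds as soon as $\delta$ is small enough that $\theta_\delta\geq\theta$.

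The infimum of $T$ is $0$: use one spike of amplitude $2$ at $t=2$ and one of amplitude $\delta^2t$ at $t\to0$. It is not attained. Indeed, $\gvect(0),\gvect(1),\gvect(2)$ form a basis, with determinant $1-\delta/4$. In this basis, the coordinate along $\gvect(1)$ is $0$ for $\xvect$, and is $1-|t-1|$ for $\gvect(t)$ when $t\in(0,2]$. In an exact fit, every spike of positive amplitude would therefore lie at $t=2$. Then $\xvect$ would be a multiple of $\gvect(2)$, which it is not. \qed

\section{The regularized problem}\label{sec:reg}

For $\lambda>0$, let $T_\lambda(\avect,\rvect)=T(\avect,\rvect)+\lambda\sum_k a_k$. In \cite[Section~4.1]{dfps}, the existence of a minimizer of $T_\lambda$ is proved under \eqref{hyp} when $\mu_m\leq\frac{\phi}{2\lambda}\Ltn{\xvect}^2$ for all $m$. The argument above gives this result too, again with a gain of a factor $2$.

\begin{theorem}\label{th:reg}
Assume \eqref{hyp}, let $\lambda>0$, and let $D$ be either $\mathscr{C}$ or $\R^3\setminus E_M$. If $\mu_m\leq\frac{\phi}{4\lambda}\Ltn{\xvect}^2$ for all $m\in\dint{1}{M}$, then $T_\lambda$ attains its minimum on $\R_+^K\times D^K$.
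\end{theorem}

\begin{proof}
Given an admissible pair $(\avect,\rvect)$, let $\bvect$ minimize $T_\lambda(\cdot,\rvect)$ on the ray $\R_+\avect$, and put $\yvect=\Gamma^K(\bvect,\rvect)$. The derivative of $s\mapsto T_\lambda(s\bvect,\rvect)$ vanishes at $s=1$, so
\[
\lambda\sum_{k=1}^K b_k=\ip{\xvect-\yvect}{\yvect}=\tfrac14\Ltn{\xvect}^2-\Ltn{\yvect-\xvect/2}^2\leq\tfrac14\Ltn{\xvect}^2 .
\]
As in Step 1, it therefore suffices to minimize $T_\lambda$ on $X$, now with $R=\Ltn{\xvect}^2/(4\lambda)$. If $D=\R^3\setminus E_M$, we replace $\mathscr{C}\cup E_M$ in the definition of $X$ by the compact space $\R^3\cup\{\infty\}$ and set $\gamma(\infty)=0$. Then $\gamma$ is continuous at $\infty$ because $\kappa$ is bounded, and a spike at $\infty$ can also be replaced by one of amplitude zero. Since $\mu_m\leq\phi R$, Steps 2 and 3 apply unchanged. Thus $T$, and hence $T_\lambda$, is l.s.c.\ on the compact set $X$.
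\end{proof}

\section{Conclusion and open issues}

The existence criterion of \cite{dfps} has a simple meaning. It confines the residual to the closure of a cone of test vectors for which all singularities of the kernel are positive, and this makes the cost lower semicontinuous.

Condition \eqref{eq:cond} is only a sufficient condition. Proposition~\ref{prop:sharp} shows that its constant is optimal over all admissible filters, but it does not give the best condition for a fixed filter, such as the ideal low-pass one. It would also be useful to have a criterion suited to noisy recordings of sources far from the microphones, for which the $\mu_m$ may have either sign.

\begin{thebibliography}{9}

\bibitem{allen}
J.~B. Allen and D.~A. Berkley.
Image method for efficiently simulating small-room acoustics.
\emph{J. Acoust. Soc. Am.}, 65(4):943--950, 1979.

\bibitem{dfps}
A.~Deleforge, C.~Foy, Y.~Privat, and T.~Sprunck.
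Hearing the shape of a cuboid room using sparse measure recovery.
arXiv:2509.08443, 2025.

\bibitem{ekeland}
I.~Ekeland and R.~Temam.
\emph{Convex Analysis and Variational Problems}.
North-Holland, 1976.

\bibitem{kac}
M.~Kac.
Can one hear the shape of a drum?
\emph{Amer. Math. Monthly}, 73(4):1--23, 1966.

\bibitem{pieper}
K.~Pieper, B.~Q. Tang, P.~Trautmann, and D.~Walter.
Inverse point source location with the Helmholtz equation on a bounded domain.
arXiv:1805.03310, 2018.

\bibitem{thesis}
T.~Sprunck.
\emph{Can One Hear the Shape of a Room? Room Geometry Reconstruction from Acoustic Measurements using Super-Resolution and Shape Optimization}.
PhD thesis, Universit\'e de Strasbourg, 2024.

\bibitem{gridless}
T.~Sprunck, A.~Deleforge, Y.~Privat, and C.~Foy.
Gridless 3D recovery of image sources from room impulse responses.
arXiv:2208.14017, 2022.

\end{thebibliography}

\end{document}
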